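# Minimax stochastic errors of Barron-type estimators with an arbitrary nonnegative smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth Barron-type estimator mixes a smoothed empirical measure with a reference density. We ask how accurately the expectation of the smoothed empirical measure can be estimated in information divergence or χ²-divergence, and whether a fixed reference density suffices. For every nonnegative smoother and every sample size $n\ge3$, we determine the minimax error over all distributions of the observations, up to factors depending only on the divergence. It is attained, up to such factors, by a Barron-type estimator whose reference density is chosen from the data. With the best fixed reference density, a small minimax error $r$ can deteriorate to order $r\ln(1/r)$ in information divergence and to order $\sqrt r$ in χ²-divergence, but no further. For the frequency polygon with $m\ge2$ bins, the minimax χ²-error is asymptotic to $2(m-1)/(3n)$ as $n/m\to\infty$, and an explicit estimator attains this constant.

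**Key Words:** Barron-type density estimators, information divergence, χ²-divergence, minimax error, frequency polygon, soft covering.

**AMS subject classification:** 62G07, 62C20.

## 1 Introduction

The estimator of Barron (1988) protects a histogram against empty cells by mixing it with a reference density. Its errors in information divergence and χ²-divergence were studied by Barron, Györfi and van der Meulen (1992) and by Györfi, Liese, Vajda and van der Meulen (1998). Beirlant, Berlinet, Biau and Vajda (2002) replaced the histogram by the frequency polygon $p_n$ and considered
$$f_{n,P}=(1-a_n)p_n+a_n .$$
Their analysis separates the approximation of the true density by $p^*=\mathbf Ep_n$ from the stochastic error. With $m$ bins and Barron's weight $a_n=m/(n+m)$, their Corollary 3.1 gives
$$\mathbf E\chi^2(p^*,f_{n,P})\le\frac{m-1}{n+1}.\tag{1.1}$$
The same bound holds for the histogram, so it shows no benefit from smoothing. This suggests two questions. How small can the stochastic error be made for a given smoother? Is mixing with a fixed reference density the right way to make it small?

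To state them precisely, let $X_1,\dots,X_n$ be independent observations with distribution $\mu$ on a measurable space $(X,\mathcal A)$, and let $\mu_n$ be their empirical measure. Let $(Y,\mathcal B,\nu)$ be a countably generated probability space. A *smoother* is a measurable function $K:X\times Y\to[0,\infty[$ such that each $K_x=K(x,\cdot)$ is a probability density with respect to $\nu$. We write $K\mu=\int K_x\,\mu(\mathrm dx)$. Histograms, frequency polygons, and nonnegative spline and kernel smoothers in any dimension all have the form $K\mu_n$.

Errors are measured by the divergences $D_\phi(p,q)=\int q\,\phi(p/q)\,\mathrm d\nu$. Throughout, $\phi$ is continuous and convex on $[0,\infty[$, and for some $c_\phi\ge1$,
$$c_\phi^{-1}(t-1)^2\le\phi(t)\le c_\phi(t-1)^2\quad(0\le t\le2),\qquad \phi(2t)\le c_\phi\,\phi(t)\quad(t\ge2).\tag{1.2}$$
This covers the information divergence $D$, with $\phi(t)=t\ln t-t+1$, the χ²-divergence, with $\phi(t)=(t-1)^2$, and all power divergences of positive order. The *minimax stochastic error* of $K$ is
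$$R_n(K)=\inf_{\hat f}\ \sup_\mu\ \mathbf ED_\phi(K\mu,\hat f),\tag{1.3}$$
where $\hat f$ ranges over all density estimators based on $X_1,\dots,X_n$, and $\mu$ over all probability measures on $X$. We compare it with
$$\Gamma_n(K)=\sup_\mu\ \inf_q\ \mathbf ED_\phi(K\mu_n,q),\tag{1.4}$$
where $q$ ranges over nonrandom densities. No estimation is involved in (1.4), since $q$ may depend on $\mu$, and the inner infimum is explicit for $D$ and $\chi^2$.

Our main result is that, for $n\ge3$, *$R_n(K)$ and $\Gamma_n(K)$ agree up to factors depending on $\phi$ only*. No further assumption on $K$ is needed. For the information divergence it reads
$$\inf_{\hat f}\sup_\mu\mathbf ED(K\mu,\hat f)\ \asymp\ \sup_\mu\mathbf ED(K\mu_n,K\mu).\tag{1.5}$$
Note the order of the arguments. The error $\mathbf ED(K\mu,K\mu_n)$ of the uncorrected estimator is often infinite, yet its error in the opposite direction tells how well the best estimator performs.

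The right-hand side of (1.5) is the soft-covering error of information theory (Wyner 1975; Han and Verdú 1993). For Gaussian smoothers it was studied by Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020) and by Block, Jia, Polyanskiy and Rakhlin (2022). The left-hand side is well understood for histograms: for fixed $m$, the minimax error is asymptotic to $(m-1)/(2n)$ in information divergence (Braess and Sauer 2004) and to $(m-1)/n$ in χ²-divergence (Kamath, Orlitsky, Pichapati and Suresh 2015). Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026) estimate a mixture of $m$ arbitrary known densities with expected information divergence $\mathrm O(m/n)$, using a sample from the mixture itself. This bounds (1.3) when $X$ has $m$ points, but the bound depends on $K$ only through $m$. Our construction shares with theirs the idea of localizing by a preliminary Hellinger estimate. We know of no earlier two-sided evaluation of (1.3) for general smoothers.

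Section 2 collects preliminary facts, and Section 3 proves the main result. Section 4 determines the largest possible loss from fixing the reference density. Section 5 returns to the frequency polygon and replaces (1.1) by an asymptotically sharp bound. The technical lemmas are proved in the appendix.

**Convention** Integrals with no indicated measure are over $Y$ with respect to $\nu$. The letter $C$ denotes positive finite constants that depend only on $\phi$ and may change from line to line. We put $0\times\infty=0$.

## 2 Barron-type estimators for a general smoother

### 2.1 Construction

A *Barron-type estimator* for $K$ has the form
$$(1-a)K\mu_n+a\,g,\qquad 0\le a\le1,\tag{2.1}$$
where $g$ is a density, called the *reference density*.

There is a direct way to extend (1.1). Let $\xi_1,\xi_2,\dots$ be independent and identically distributed in $[0,M]$, $M>0$, with mean $b$. By exchangeability, with $0/0=0$,
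$$\mathbf E\,\frac{b}{\xi_1+\dots+\xi_n+M}\le\mathbf E\,\frac{\xi_{n+1}}{\xi_1+\dots+\xi_{n+1}}\le\frac1{n+1}.\tag{2.2}$$
Hence, if $M(y)=\sup_xK(x,y)$ is measurable and integrable, the estimator $(nK\mu_n+M)/(n+\int M)$ has expected χ²-error at most
$$\frac{\int M-1}{n+1}.\tag{2.3}$$
We shall see that this bound can be of the wrong order, and that for the polygon it has the wrong constant.

### 2.2 Elementary inequalities

Put $\psi(t)=\phi(t)/t$ for $t\ge1$. This function is nondecreasing, and $\psi(\infty)$ denotes its limit. Let $d(u,v)=v\phi(u/v)$ for $v>0$, and $d(u,0)=u\psi(\infty)$. Then $d$ is jointly convex, lower semicontinuous and positively homogeneous, and $D_\phi(p,q)=\int d(p,q)$. For $u>v$ we have $d(u,v)=u\psi(u/v)$.

We also use $H^2(p,q)=1-\int\sqrt{pq}$. This is jointly convex, and on densities it equals $\frac12\int(\sqrt p-\sqrt q)^2$, so that $H$ is a metric.

**Lemma 2.1.** *Let $u,u',v\ge0$.*

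*(i) We have $(\sqrt u-\sqrt v)^2\le C\,d(u,v)$. If $u\le24v$, then also $d(u,v)\le C(\sqrt u-\sqrt v)^2$.*

*(ii) There is $r=r(\phi)\ge0$ such that $\psi(st)\le Cs^r\psi(t)$ for $s\ge1$ and $2\le t\le\infty$.*

*(iii) If $1/5\le\lambda\le1$, then $d(u,v)\le C\big[d(\lambda u+(1-\lambda)u',v)+d(u',v)\big]$.*

For $0<a\le1/2$ define
$$\rho(a)=\sup_{2\le t<\infty}\frac{\psi(t/a)}{\psi(t)}\ \ge1 .$$
This is finite by (ii). For the information divergence $\rho(a)\le C\ln(1/a)$, and for the χ²-divergence $\rho(a)\le4/a$.

**Lemma 2.2.** *Let $k\le N\le5k$ and $\lambda=k/N$. For every $\mu$ and every density $q$,*
$$\mathbf ED_\phi(K\mu_N,q)\le\mathbf ED_\phi(K\mu_k,q)\le C\,\mathbf ED_\phi\big(\lambda K\mu_k+(1-\lambda)K\mu,\,q\big)\le C\,\mathbf ED_\phi(K\mu_N,q).$$

**Proof** The measure $\mu_N$ is the average of the empirical measures of all subsamples of size $k$, which gives the first inequality. The second follows from Lemma 2.1(iii), because Jensen's inequality gives $D_\phi(K\mu,q)\le\mathbf ED_\phi(\lambda K\mu_k+(1-\lambda)K\mu,q)$. The third is Jensen's inequality conditionally on $X_1,\dots,X_k$. ∎

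### 2.3 Evaluation of $\Gamma_n$

#### 2.3.1 The information divergence case

The identity $\mathbf ED(K\mu_n,q)=\mathbf ED(K\mu_n,K\mu)+D(K\mu,q)$ shows that
$$\Gamma_n(K)=\sup_\mu\mathbf ED(K\mu_n,K\mu).$$

#### 2.3.2 The χ²-divergence case

Let $V_\mu(y)$ be the variance of $K(X_1,y)$, so that $\mathbf E(K\mu_n)^2=(K\mu)^2+V_\mu/n$. Minimizing $\int\mathbf E(K\mu_n)^2/q$ by the Cauchy–Schwarz inequality gives
$$\Gamma_n(K)=\sup_\mu\left(\int\sqrt{(K\mu)^2+V_\mu/n}\right)^2-1.\tag{2.4}$$
Two related quantities are
$$I(K)=\sup_\mu\int\frac{V_\mu}{K\mu},\qquad S(K)=\sup_\mu\left(\int\sqrt{\mathbf EK_{X_1}^2}\right)^2 .$$
The first is the largest χ²-information of the channel $K$, and $\ln S(K)$ is its information radius of order two (Sibson 1969). Taking $q=K\mu$, and using $D\le\chi^2$, we obtain for both divergences
$$\Gamma_n(K)\le I(K)/n.\tag{2.5}$$
The underlying identity $\mathbf E\chi^2(K\mu_n,K\mu)=n^{-1}\int V_\mu/K\mu$ appears in Goldfeld et al. (2020).

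## 3 The minimax error

We first bound the error of (2.1) for a given reference density. Let $d_+(u,v)=d(u,v)\mathbf 1_{\{u>v\}}$, which corresponds to the convex function $\phi(\max\{t,1\})$. Define
$$L_k(\mu,g)=\mathbf E\int d_+(K_{X_1},\,kg).$$
Thus $L_k$ charges only those points at which a single observation, with weight $1/k$, outweighs $g$. It is affine in $\mu$, and it is convex and nonincreasing in $g$. By Fatou's lemma it is lower semicontinuous under almost everywhere convergence of $g$.

Since $\psi$ is nondecreasing, $d_+$ is superadditive in its first argument. Hence $\sum_{i\le k}d_+(K_{X_i},kg)\le k\,d_+(K\mu_k,g)$, and therefore
$$L_k(\mu,g)\le\mathbf ED_\phi(K\mu_k,g).\tag{3.1}$$

**Theorem 3.1.** *Let $N\ge2$, $k=\lfloor N/2\rfloor$ and $0<a\le1/2$. For every smoother $K$, every $\mu$ and every density $g$,*
$$\mathbf ED_\phi\big(K\mu,(1-a)K\mu_N+ag\big)\le C\Big\{a\,H^2(K\mu,g)+\rho(a)\big[\mathbf EH^2(K\mu_k,K\mu)+L_k(\mu,g)\big]\Big\}.$$

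**Proof** The following lemma, proved in the appendix, takes the place of (2.2). It requires no boundedness.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_k$ be independent, identically distributed and nonnegative, with mean $b\in\,]0,\infty[$ and average $\bar\xi$. For every $c\ge0$,*
$$b\,\psi\big(\max\{b/c,2\}\big)\,\mathbf P(\bar\xi<b/4)\le C\big[b+\mathbf E\,d_+(\xi_1,kc)\big].$$

Write $\hat f=(1-a)K\mu_N+ag$. Fix $y$ with $b=K\mu(y)<\infty$, and put $c=g(y)$. Let $T'$ and $T''$ be the averages of $K(X_i,y)$ over two disjoint blocks of $k$ observations. Since $N\le3k$, we have $\hat f(y)\ge(T'+T'')/6$.

If $b\le24\hat f(y)$, Lemma 2.1(i) gives $d(b,\hat f(y))\le C(\sqrt b-\sqrt{\hat f(y)})^2$. Otherwise both $T'$ and $T''$ are smaller than $b/4$. In that case, since $\hat f(y)\ge ac$,
$$d(b,\hat f(y))=b\,\psi\big(b/\hat f(y)\big)\le\rho(a)\,b\,\psi\big(\max\{b/c,2\}\big).$$
This second case has probability at most $\mathbf P(T'<b/4)^2$. Applying Lemma 3.1 to one of the two factors, we get
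$$\mathbf E\,d(b,\hat f(y))\le C\,\mathbf E\Big(\sqrt b-\sqrt{\hat f(y)}\Big)^2+C\rho(a)\big[b\,\mathbf P(T'<b/4)+\mathbf E\,d_+(K(X_1,y),kc)\big].$$
Moreover, $b\,\mathbf P(T'<b/4)\le4\,\mathbf E(\sqrt{T'}-\sqrt b)^2$. It remains to integrate over $y$ and to note that, by convexity,
$$\mathbf EH^2(K\mu,\hat f)\le\mathbf EH^2(K\mu_k,K\mu)+aH^2(K\mu,g).\qquad∎$$

For a set $\mathcal M$ of probability measures on $X$, let $R_n(K,\mathcal M)$ and $\Gamma_n(K,\mathcal M)$ be defined by (1.3) and (1.4) with $\mu$ restricted to $\mathcal M$.

**Theorem 3.2.** *Assume (1.2). For every smoother $K$ and every $n\ge3$,*
$$C^{-1}\,\Gamma_n(K)\le R_n(K)\le C\,\Gamma_n(K).$$
*More generally, $R_n(K,\mathcal M)\le C\,\Gamma_n(K,\mathcal M)$ for every nonempty convex set $\mathcal M$. For the upper bounds it suffices to use estimators (2.1) with $a=1/2$, where $g$ is computed from one part of the sample and the empirical measure from another.*

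**Proof** *Upper bound.* Let $k=\lfloor n/3\rfloor$. By Lemma 2.2, $\Gamma_k(K,\mathcal M)\le C\,\Gamma_n(K,\mathcal M)$, and we may assume that these quantities are finite. Fix $\gamma>\Gamma_k(K,\mathcal M)$. We shall construct an estimator with error at most $C\gamma$ on $\mathcal M$.

For $\mu\in\mathcal M$ choose a density $q_\mu$ with $\mathbf ED_\phi(K\mu_k,q_\mu)\le\gamma$. By Lemma 2.1(i), $\mathbf EH^2(K\mu_k,q_\mu)\le C\gamma$. Now (3.1), Jensen's inequality and the triangle inequality give, respectively,
$$L_k(\mu,q_\mu)\le\gamma,\qquad H^2(K\mu,q_\mu)\le C\gamma,\qquad\mathbf EH^2(K\mu_k,K\mu)\le C\gamma.\tag{3.2}$$
So $q_\mu$ would be a good reference density, but it depends on $\mu$. We remove this dependence with a minimax lemma. Let $\mathcal G$ be the set of measurable $g\ge0$ with $\int g\le1$.

**Lemma 3.2.** *Let $F_i:\mathcal G\to[-2,\infty]$, $i\in\mathcal I$, be convex and lower semicontinuous under almost everywhere convergence, and let $c\in\mathbb R$. Suppose that every finite convex combination of the $F_i$ takes a value at most $c$ somewhere on $\mathcal G$. Then some $g\in\mathcal G$ satisfies $F_i(g)\le c$ for all $i$.*

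Given a density $h$, define for $\mu\in\mathcal M$ and $g\in\mathcal G$
$$F_\mu(g)=L_k(\mu,g)+H^2(g,h)-2H^2(K\mu,h).$$
These functions are convex in $g$ and at least $-2$. They are lower semicontinuous because $g_j\to g$ almost everywhere in $\mathcal G$ implies $\sqrt{g_j}\to\sqrt g$ weakly in $L_2(\nu)$. By (3.2) and the triangle inequality,
$$F_\mu(q_\mu)\le\gamma+2H^2(q_\mu,K\mu)\le C\gamma .$$
The key point is that $F_\mu(g)$ is concave in $\mu$. Thus, for any finite convex combination $\bar\mu=\sum_it_i\mu^{(i)}$ of elements of $\mathcal M$,
$$\sum_it_iF_{\mu^{(i)}}(q_{\bar\mu})\le F_{\bar\mu}(q_{\bar\mu})\le C\gamma .$$
Lemma 3.2 therefore provides $g_h\in\mathcal G$ such that
$$L_k(\mu,g_h)+H^2(g_h,h)\le2H^2(K\mu,h)+C\gamma\qquad\text{for all }\mu\in\mathcal M.\tag{3.3}$$
The left-hand side is nonincreasing in $g_h$. After adding a constant, we may thus take $g_h$ to be a density.

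Let $h_1,h_2,\dots$ be a sequence of densities that is dense for $H$. Let $h$ be the first $h_j$ with $H^2(h_j,K\mu_k)\le\gamma$. Then $g_h$ is a measurable function of $X_1,\dots,X_k$. By (3.2), $\mathbf EH^2(K\mu,h)\le C\gamma$, so (3.3) and the triangle inequality yield
$$\mathbf E\big[L_k(\mu,g_h)+H^2(K\mu,g_h)\big]\le C\gamma .$$
Let $\mu'_{2k}$ be the empirical measure of $X_{k+1},\dots,X_{3k}$, and set
$$\hat f=\tfrac12K\mu'_{2k}+\tfrac12g_h.$$
Theorem 3.1, applied conditionally on $X_1,\dots,X_k$, together with (3.2), gives $\mathbf ED_\phi(K\mu,\hat f)\le C\gamma$ for all $\mu\in\mathcal M$.

*Lower bound.* We use the classical device of sampling from a random finite population. Fix $\mu$ and an estimator $\hat f$. Let $Z_1,\dots,Z_{2n}$ be independent with distribution $\mu$, and let $\pi$ be their empirical measure. Independently, draw $i_1,\dots,i_n$ uniformly with replacement from $\{1,\dots,2n\}$. Given the $Z_j$, the variables $Z_{i_1},\dots,Z_{i_n}$ form a sample from $\pi$. The worst-case error of $\hat f$ is therefore at least
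$$\mathbf ED_\phi\big(K\pi,\hat f(Z_{i_1},\dots,Z_{i_n})\big).$$

Fix $i_1,\dots,i_n$, and choose a set $J$ of $n$ indices that were not drawn. Conditionally on $(Z_j)_{j\in J}$, the mean of $K\pi$ is $\frac1{2n}\sum_{j\in J}K_{Z_j}+\frac12K\mu$. The conditional mean of $\hat f$ is a density that does not depend on $(Z_j)_{j\in J}$. By joint convexity of $d$, the last display is at least
$$\inf_q\mathbf ED_\phi\big(\tfrac12K\mu_n+\tfrac12K\mu,\,q\big).$$
By Lemma 2.2, this is at least $C^{-1}\inf_q\mathbf ED_\phi(K\mu_n,q)$. Taking the supremum over $\mu$ completes the proof. ∎

**Corollary 3.1.** *Consider the χ²-divergence and $n\ge3$.*

*(i) If $S(K)=\infty$, then $R_n(K)=\infty$ for all $n$. Otherwise $R_n(K)\le C\big(\sqrt{S(K)/n}+S(K)/n\big)$.*

*(ii) $R_n(K)=\mathrm O(1/n)$ if and only if $I(K)<\infty$.*

*(iii) Let $K_n(x,y)=w_n(y-x)$, where $w_n$ is any probability density on a torus, whose dimension may depend on $n$. Then $R_n(K_n)\to0$ if and only if $\int w_n^2=\mathrm o(n)$.*

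**Proof** The integrand in (2.4) lies between $(\mathbf EK_{X_1}^2/n)^{1/2}$ and $K\mu+(\mathbf EK_{X_1}^2/n)^{1/2}$. Hence
$$S(K)/n-1\le\Gamma_n(K)\le S(K)/n+2\sqrt{S(K)/n},$$
which gives (i).

Next, (2.4) implies, for every $\mu$,
$$n\Gamma_n(K)\ge2n\int\Big(\sqrt{(K\mu)^2+V_\mu/n}-K\mu\Big).$$
The right-hand side increases to $\int V_\mu/K\mu$. With (2.5), this shows that $n\Gamma_n(K)\to I(K)$, and (ii) follows.

In (iii), the Cauchy–Schwarz inequality gives $S(K_n)\le\int w_n^2$. Taking $\mu$ uniform in (2.4) gives $\Gamma_n(K_n)\ge(\int w_n^2-1)/n$. ∎

**Remark 3.1.** The stochastic χ²-error also controls the estimation of the true density. Suppose that $X=Y$ and that $\mu$ has density $f$. Jensen's inequality applied to $\int f\ln\{(K\mu)^2/(f\hat f)\}$ gives
$$D(f,\hat f)\le2D(f,K\mu)+\ln\big(1+\chi^2(K\mu,\hat f)\big).$$
Thus, whenever $D(f,K_n\mu)\to0$ and $S(K_n)=\mathrm o(n)$, there is a Barron-type estimator with data-dependent reference density that is consistent for $f$ in expected information divergence.

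**Remark 3.2.** The density $g_h$ solves a convex problem that involves $K$, $\phi$ and $n$. We make no claim about the cost of computing it. The lower bound in Theorem 3.2 uses discrete distributions $\pi$ and is not asserted for arbitrary convex sets $\mathcal M$.

## 4 Fixed reference densities

In the classical construction, $a$ and $g$ are chosen before the data are seen. The best worst-case error attainable in this way is
$$B_n(K)=\inf_{a,g}\ \sup_\mu\ \mathbf ED_\phi\big(K\mu,(1-a)K\mu_n+ag\big).$$
The next two theorems determine how much larger than $R_n(K)$ it can be.

**Theorem 4.1.** *Let $n\ge2$ and suppose that $0<\Gamma=\Gamma_n(K)\le1/4$. Then $B_n(K)\le C\,\Gamma\ln(1/\Gamma)$ for the information divergence, and $B_n(K)\le C\sqrt\Gamma$ for the χ²-divergence.*

**Proof** Let $k=\lfloor n/2\rfloor$ and $\gamma=2\Gamma_k(K)$. By Lemma 2.2, $\Gamma_k(K)<\gamma\le C\Gamma$, so (3.2) is available. Apply Lemma 3.2 to the functions $L_k(\mu,\cdot)$, which are affine in $\mu$. After adding a constant, we obtain one density $g$ with $L_k(\mu,g)\le\gamma$ for all $\mu$. Since $H^2\le1$, Theorem 3.1 gives
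$$B_n(K)\le C\big[a+\rho(a)\Gamma\big],\qquad 0<a\le1/2 .$$
Take $a=\Gamma$ in the first case and $a=\sqrt\Gamma$ in the second. ∎

**Theorem 4.2.** *For all integers $n\ge J\ge3$ there is a smoother $K$ on a finite set such that $\Gamma_n(K)\le11/J$, and hence $R_n(K)\le C/J$, for both divergences, whereas*
$$B_n(K)\ge\frac{\ln J}{32J}\ \text{ for the information divergence},\qquad B_n(K)\ge\frac1{4\sqrt J}\ \text{ for the χ²-divergence}.$$

**Proof** Let $X=Y$ consist of two *halves*, each made of $J$ *groups* of $n$ points. Divergences do not depend on the dominating measure, so we work with probability mass functions. Let $K_x$ put mass $1/J$ on $x$, and mass $1/(Jn)$ on every point of the other $J-1$ groups in the same half as $x$.

Suppose first that $\mu$ is carried by one half. For a point $y$ in a group $G$ of that half,
$$K\mu(y)=\frac1J\Big[\mu(y)+\frac{1-\mu(G)}n\Big],\qquad V_\mu(y)\le\mathbf E\Big(K(X_1,y)-\frac1{Jn}\Big)^2\le\frac1{J^2}\Big[\mu(y)+\frac{\mu(G)}{n^2}\Big].$$
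A group with $\mu(G)\le1/2$ therefore contributes at most $4n\mu(G)/J$ to $\sum_yV_\mu(y)/K\mu(y)$. At most one group has $\mu(G)>1/2$. It contributes at most $n/J$, because $V_\mu/K\mu\le\max K=1/J$. The sum is thus at most $5n/J$.

For a general $\mu$, write
$$1+\sum_y\frac{V_\mu(y)}{K\mu(y)}=\sum_y\frac{\mathbf EK(X_1,y)^2}{K\mu(y)}.$$
Each term on the right depends only on the conditional distribution of $X_1$ given the half containing $y$. Hence $1+I(K)\le2(1+5n/J)$, and (2.5) gives $\Gamma_n(K)\le10/J+1/n\le11/J$.

Now fix $a$ and $g$. One half has $g$-mass at least $1/2$. If $\mu$ is carried by the other half, the estimator puts mass at least $a/2$ where $K\mu=0$. Since $\phi(0)=1$ for both divergences, its error is at least $a/2$.

On the other hand, some group $G$ has $g(G)\le1/(2J)$. Let $\mu$ be uniform on $G$, so that $K\mu=1/(Jn)$ on $G$. Each $y\in G$ is absent from the sample with probability $(1-1/n)^n\ge1/4$, and then $K\mu_n(y)=0$. By convexity and homogeneity of $d$, the expected error is at least
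$$\frac14\sum_{y\in G}d\Big(\frac1{Jn},\,ag(y)\Big)\ge\frac14\,d\Big(\frac1J,\,ag(G)\Big)\ge\frac{\psi(2/a)}{4J}.$$
Consequently
$$B_n(K)\ge\inf_{0\le a\le1}\max\Big\{\frac a2,\ \frac{\psi(2/a)}{4J}\Big\}.$$
For the χ²-divergence, $\psi(t)\ge t/4$ when $t\ge2$, and the geometric mean of the two terms is at least $1/(4\sqrt J)$. For the information divergence, $\psi(t)\ge\frac14\ln t$ when $t\ge2$. The stated bound then follows by treating $a\ge J^{-1/2}$ and $a<J^{-1/2}$ separately. ∎

**Remark 4.1.** In this example $\sum_y\max_xK(x,y)=2n$. The direct bound (2.3) therefore exceeds one, although the minimax error is $\mathrm O(1/J)$.

## 5 The frequency polygon

Let $X=Y=\,]0,1[$, with $\nu$ the Lebesgue measure. Divide the interval into $m\ge2$ equal bins $A_1,\dots,A_m$ with centers $y_1,\dots,y_m$. Let $\Lambda_j$ be the continuous function that equals $1$ at $y_j$ and $0$ at the other centers, is linear between consecutive centers, and is constant on the two outer half-bins. The frequency polygon corresponds to the smoother $K_x=m\Lambda_j$ for $x\in A_j$. Write $p_n=K\mu_n$, $p^*=K\mu$, and
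$$F=\sum_{j=1}^m\Lambda_j^2,\qquad\text{so that}\qquad\int F=\frac{2m+1}{3m}.$$
Here a fixed reference density, proportional to $F$, turns out to be asymptotically optimal. The resulting estimator is continuous and piecewise quadratic:
$$\hat f_n=\frac{n\,p_n+mF}{n+(2m+1)/3}.\tag{5.1}$$

**Theorem 5.1.** *For all $n\ge1$, $m\ge2$ and $\mu$,*
$$\mathbf E\chi^2(p^*,\hat f_n)\le\frac{2(m-1)}{3(n+1)}.\tag{5.2}$$
*If $m=m_n\ge2$ and $n/m\to\infty$, then the minimax χ²-error satisfies*
$$R_n(K)\sim\frac{2(m-1)}{3n}.$$

**Proof** Let $N_j=n\mu_n(A_j)$, $T=\sum_jN_j\Lambda_j$ and $b=p^*/m$. Then
$$1+\chi^2(p^*,\hat f_n)=\Big(n+\frac{2m+1}3\Big)\,m\int\frac{b^2}{T+F}.$$
Since $\int b=1/m$, inequality (5.2) follows from
$$(n+1)\int\mathbf E\frac{b^2}{T+F}\le\int b.\tag{5.3}$$
On the outer half-bins $F=1$, and the integrands are ordered as required by (2.2). Between two centers they need not be ordered pointwise. There we pair each point with its mirror image about the common bin edge and use the following lemma.

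**Lemma 5.1.** *Let $(N_1,N_2)$ be multinomial with parameters $n,p_1,p_2$, where $p_1+p_2\le1$. If $s,t>0$ and $s+t=1$, then*
$$(n+1)\,\mathbf E\left[\frac{(p_1s+p_2t)^2}{N_1s+N_2t+s^2+t^2}+\frac{(p_1t+p_2s)^2}{N_1t+N_2s+s^2+t^2}\right]\le p_1+p_2 .$$

Integrating over the pairs proves (5.3), and hence (5.2).

For the lower bound, let $\mu$ be uniform within each bin. Give the bin probabilities $(\theta_j)$ the Dirichlet prior with all parameters equal to $\alpha=\sqrt{n/m}$. Put $M=n+m\alpha$ and $\bar\theta_j=(N_j+\alpha)/M$. The posterior mean and variance of $p^*(y)$ are $\bar p(y)$ and $v(y)/(M+1)$, where
$$\bar p=m\sum_j\bar\theta_j\Lambda_j,\qquad v=m^2\sum_j\bar\theta_j\Lambda_j^2-\bar p^2 .$$
By the Cauchy–Schwarz inequality, the posterior expected error of any estimator is at least
$$\Big(\int\sqrt{\bar p^2+\tfrac v{M+1}}\Big)^2-1\ \ge\ 2\int\Big(\sqrt{\bar p^2+\tfrac v{M+1}}-\bar p\Big)\ \ge\ \frac1{M+1}\int\frac v{\sqrt{\bar p^2+v/(M+1)}}.\tag{5.4}$$

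Each $m\bar\theta_j$ has mean $1$ and variance at most that of $m\theta_j$, hence at most $1/\alpha$. Fix $0<\varepsilon<1/12$. At a given $y$, at most two of the $\Lambda_j$ are nonzero. With probability at least $1-2/(\alpha\varepsilon^2)$, the corresponding values $m\bar\theta_j$ lie in $[1-\varepsilon,1+\varepsilon]$. On that event,
$$\bar p(y)\le1+\varepsilon,\qquad F(y)-\frac1m-4\varepsilon\le\frac{v(y)}m\le1+\varepsilon .$$
Now $v\ge0$ always, $\int(F-1/m)=2(m-1)/(3m)\ge1/3$, and we have $\alpha\to\infty$, $M/n\to1$ and $m/M\to0$. Taking expectations in (5.4) therefore gives
$$\liminf_{n\to\infty}\frac{3n}{2(m-1)}\,R_n(K)\ge\frac{1-12\varepsilon}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.1.** The bound (1.1) is asymptotically attained by $f_{n,P}$. Indeed, if $\mu$ is carried by $A_1$, then $p_n$ and $p^*$ vanish to the right of $y_2$, and
$$\chi^2(p^*,f_{n,P})\ge\frac{m-3/2}{n+m}.$$
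When $m\to\infty$ and $m/n\to0$, the worst-case stochastic error of $f_{n,P}$ is therefore asymptotically $3/2$ times the minimax error. The direct bound (2.3) equals $3(m-1)/\{4(n+1)\}$ and is not sharp either.

**Remark 5.2.** For uniform $\mu$, the polygon has $\int V_\mu/K\mu=2(m-1)/3$. Thus the polygon, like the histogram, satisfies $R_n(K)\le I(K)/(n+1)$ in χ²-divergence. For general smoothers, Theorem 3.2 and (2.5) give this inequality only up to an absolute factor, for $n\ge3$. We do not know whether the factor can be removed.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

It suffices to treat $v=1$, by homogeneity and because the case $v=0$ is immediate.

(i) For $t\le2$, (1.2) gives $(\sqrt t-1)^2\le(t-1)^2\le c_\phi\phi(t)$. For $t\ge2$, convexity gives $\phi(t)\ge(t-1)\phi(2)\ge c_\phi^{-1}(\sqrt t-1)^2$. Conversely, by (1.2), $\phi(t)\le C(t-1)^2\le C(\sqrt t-1)^2$ on $[0,24]$.

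(ii) Iterate the inequality $\psi(2t)\le c_\phi\psi(t)$ and use the monotonicity of $\psi$.

(iii) Let $\omega(z)=\phi(1+z)$ for $z\ge0$. This function is nondecreasing. By (1.2), $\omega(9z)\le C\omega(z)$, and $\phi(t)$ is within constant factors of $\omega(|t-1|)$ for all $t\ge0$. With $u''=\lambda u+(1-\lambda)u'$,
$$|u-1|\le5|u''-1|+4|u'-1|\le9\max\{|u''-1|,|u'-1|\}.$$
Hence $\phi(u)\le C[\phi(u'')+\phi(u')]$. ∎

### 6.2 Proof of Lemma 3.1

Let $\tau\in\,]0,\infty[$ be a median of the size-biased distribution of $\xi_1$, so that
$$\mathbf E\,\xi_1\mathbf 1_{\{\xi_1\le\tau\}}\ge b/2,\qquad\mathbf E\,\xi_1\mathbf 1_{\{\xi_1\ge\tau\}}\ge b/2 .$$
Put $\lambda=kb/\tau$. The variables $\xi_i\mathbf 1_{\{\xi_i\le\tau\}}/\tau$ lie in $[0,1]$, and their sum has mean at least $\lambda/2$. On the event $\{\bar\xi<b/4\}$ this sum is less than $\lambda/4$. Chernoff's bound therefore gives
$$\mathbf P(\bar\xi<b/4)\le e^{-\lambda/16}.$$
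Let $\theta=\max\{\tau/(kc),2\}$. Since $\max\{b/c,2\}\le(1+\lambda)\theta$, Lemma 2.1(ii) yields
$$b\,\psi\big(\max\{b/c,2\}\big)\,\mathbf P(\bar\xi<b/4)\le C(1+\lambda)^re^{-\lambda/16}\,b\,\psi(\theta)\le C\,b\,\psi(\theta).$$
If $\theta=2$, this is at most $Cb$. Otherwise $\theta=\tau/(kc)$, and
$$\mathbf E\,d_+(\xi_1,kc)\ge\psi(\theta)\,\mathbf E\,\xi_1\mathbf 1_{\{\xi_1\ge\tau\}}\ge b\,\psi(\theta)/2 .\qquad∎$$

### 6.3 Proof of Lemma 3.2

The argument combines the separation proof of the minimax theorem (cf. Fan 1953) with convex compactness (Delbaen and Schachermayer 1994; Žitković 2010). We give it in full because the $F_i$ may take infinite values.

Let $J\subset\mathcal I$ be finite and $\varepsilon>0$. The set
$$U=\{z\in\mathbb R^J:\text{ some }g\in\mathcal G\text{ has }F_i(g)\le z_i\text{ for all }i\in J\}$$
is convex and nonempty. Suppose that it does not meet $]-\infty,c+\varepsilon[^J$. By separation, there is a probability vector $t$ with $t\cdot z\ge c+\varepsilon$ on $U$. For $0<\eta<1$, apply the hypothesis to the strictly positive weights $(1-\eta)t_i+\eta/|J|$. It gives a point $g$ at which all the $F_i$, $i\in J$, are finite, and hence
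$$c\ge(1-\eta)(c+\varepsilon)-2\eta .$$
This is false for small $\eta$. It follows that every finite intersection $E$ of sets of the form $\{F_i\le c+\varepsilon\}$, $\varepsilon>0$, is nonempty. Each such $E$ is also convex and closed under almost everywhere convergence.

Put $\sigma(g)=\int e^{-g}$, $\sigma(E)=\inf_{g\in E}\sigma(g)$ and $\sigma^*=\sup_E\sigma(E)\le1$. Choose $E_1\supset E_2\supset\cdots$ with $\sigma(E_j)\to\sigma^*$. If $g,g'\in E_j$ and both $\sigma(g)$ and $\sigma(g')$ are at most $\sigma^*+1/j$, then
$$\frac12\int\big(e^{-g/2}-e^{-g'/2}\big)^2=\frac{\sigma(g)+\sigma(g')}2-\sigma\Big(\frac{g+g'}2\Big)\le\sigma^*+\frac1j-\sigma(E_j).\tag{6.1}$$
The right-hand side tends to zero. Choose $g_j\in E_j$ with $\sigma(g_j)\le\sigma^*+1/j$. By (6.1), $e^{-g_j/2}$ converges in $L_2(\nu)$ to some $e^{-g/2}$, and $g\in\mathcal G$ by Fatou's lemma.

Given any $E$, choose $g_j'\in E\cap E_j$ with $\sigma(g_j')\le\sigma^*+1/j$. By (6.1), $e^{-g'_j/2}$ has the same limit. A subsequence of $(g'_j)$ thus converges to $g$ almost everywhere, and so $g\in E$. Since $E$ was arbitrary, $F_i(g)\le c$ for all $i$. ∎

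### 6.4 Proof of Lemma 5.1

By symmetry we may assume $\delta=s-t\ge0$. Put $\kappa=2st$, so that $s^2+t^2=1-\kappa$, $s-\kappa=s\delta$ and $t-\kappa=-t\delta$. For integers $u,v\ge0$, let $\alpha=us+vt-\kappa$ and
$$\Phi(u,v)=\frac{u(u-1)s^2}{\alpha-\delta}+\frac{2uvst}{\alpha}+\frac{v(v-1)t^2}{\alpha+\delta}.$$
Here and below, a term with a vanishing integer factor is omitted.

Let $(U,V)$ be multinomial with parameters $n+2,p_1,p_2$. Expanding the square and shifting the summation indices, as in the appendix of Beirlant et al. (2002), gives
$$(n+2)(n+1)\,\mathbf E\frac{(p_1s+p_2t)^2}{N_1s+N_2t+s^2+t^2}=\mathbf E\,\Phi(U,V).$$
In the same way, the second fraction in the lemma leads to $\mathbf E\,\Phi(V,U)$. Since $\mathbf E(U+V)=(n+2)(p_1+p_2)$, it suffices to prove
$$\Phi(u,v)+\Phi(v,u)\le u+v.\tag{6.2}$$
This is trivial for $u+v\le1$, so let $u+v\ge2$. Then $\alpha>0$, and $\alpha-\delta>0$ if $u\ge1$. With $l=u-v$, direct computation gives
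$$\frac{(u-1)s}{\alpha-\delta}+\frac{vt}\alpha=1+\frac{st\delta(l-2t)}{\alpha(\alpha-\delta)}\quad(u\ge1),\qquad\frac{us}\alpha+\frac{(v-1)t}{\alpha+\delta}=1+\frac{st\delta(l+2s)}{\alpha(\alpha+\delta)}\quad(v\ge1).$$
Multiply these identities by $us$ and $vt$, respectively, and add them. Do the same with $u$ and $v$ interchanged, writing $\beta=vs+ut-\kappa=\alpha-l\delta$. The result is
$$\Phi(u,v)+\Phi(v,u)=u+v+st\delta\,(P-Q),$$
where
$$P=\frac1\alpha\left[\frac{u(ls-\kappa)}{\alpha-\delta}+\frac{v(lt+\kappa)}{\alpha+\delta}\right],\qquad Q=\frac1\beta\left[\frac{v(ls+\kappa)}{\beta-\delta}+\frac{u(lt-\kappa)}{\beta+\delta}\right].$$
We may assume $l\ge0$, and it remains to show that $P\le Q$.

(a) If $l=0$, then
$$P=-Q=\frac{u\kappa}\alpha\Big(\frac1{\alpha+\delta}-\frac1{\alpha-\delta}\Big)\le0 .$$

(b) If $l\ge2$, all four numerators are nonnegative. Those in $P$ add up to $l\alpha$, and those in $Q$ add up to $l\beta$. Since $\alpha-\delta\ge\beta+\delta$,
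$$P\le\frac l{\alpha-\delta}\le\frac l{\beta+\delta}\le Q .$$

(c) If $l=1$, then $v\ge1$, $\alpha=\beta+\delta$ and $0<\beta-\delta\le v$. Therefore
$$\begin{aligned}\alpha\beta(P-Q)&=(v+1)\delta+v(t+\kappa)\frac\beta{\alpha+\delta}-v(s+\kappa)\Big(1+\frac{2\delta}{\beta-\delta}\Big)\\&\le\delta\Big(1-\frac{2v(s+\kappa)}{\beta-\delta}\Big)\le0,\end{aligned}$$
because $2s\ge1$. This proves (6.2). ∎
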